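\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ee}{\mathrm{e}}

\title{Tight Bounds for Adversarially Robust Submodular Summaries\\ under Knapsack Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best approximation that an adversarially robust summary of near-linear size can guarantee for monotone submodular maximization under knapsack constraints. Such a summary must contain a good solution of budget $K$ after an adversary who has seen it removes $m$ items. With $\tilde O(K+m)$ items, the threshold is exactly $1-1/\ee$ for one knapsack and exactly $1/2$ for every fixed number $d\ge2$ of knapsacks. This answers a question of Avdiukhin, Mitrovi\'c, Yaroslavtsev and Zhou. Both lower bounds hold against unlimited computation. Our summary for $1/2$ is built in polynomial time, and the one for $1-1/\ee$ in exponential time.

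For coverage objectives under one knapsack and $m\ge K$, we also find the whole trade-off between sizes $m$ and $mK$. It has infinitely many steps. Writing $\rho_t=1-(1-1/t)^t$, the optimal size for any ratio strictly between $\rho_{T+2}$ and $\rho_{T+1}$ is $\tilde\Theta(mK^{1/T})$.
\end{abstract}

\section{Introduction}
Many tasks in data summarization and recommendation amount to maximizing a monotone submodular function within a budget. When the data set is large, one keeps a small summary and discards the rest. Items may later become unavailable, for instance because a user rejects them or their owner withdraws them. The summary should then still hold a good solution, even if the removals were a reaction to the summary itself.

Avdiukhin, Mitrovi\'c, Yaroslavtsev and Zhou~\cite{AMYZ} introduced this problem for knapsack constraints. They gave summaries of size $\tilde O(K+m)$, which is optimal up to logarithms, with a small constant ratio for one knapsack and ratio $\Omega(1/d)$ for $d$ knapsacks. They asked for the limits of approximation at this size. We answer the question for every fixed $d$.

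\subsection{Adversarially Robust Monotone Submodular Maximization}
Let $V$ be a set of $n$ items and let $f\colon2^V\to\mathbb R_{\ge0}$ be monotone and submodular. We write $f(X\mid Y)=f(X\cup Y)-f(Y)$. We assume $f(\emptyset)=0$, since adding a nonnegative constant to $f$ preserves all our guarantees. We call $f$ a \emph{coverage function} if each item is a subset of a finite weighted universe and $f(Z)$ is the weight of the union of $Z$.

We normalize costs as in~\cite{AMYZ}. Each item has a cost vector $c(e)\in[1,K]^d$, and $Z$ is \emph{feasible} if $c(Z)=\sum_{e\in Z}c(e)\le K$. Vector inequalities are coordinatewise. A feasible set has at most $K$ items. Let $\OPT(X)$ be the largest value of a feasible subset of $X$. Throughout, $K\ge2$ and $m\ge1$.

\begin{problem}[Robust summaries under knapsack constraints]
Find a small set $\cS\subseteq V$ that is \emph{$\alpha$-robust}, meaning that
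\[\OPT(\cS\setminus E)\ge\alpha\cdot\OPT(V\setminus E)\qquad\text{for all }E\subseteq V\text{ with }|E|\le m.\]
\end{problem}

The condition holds for all $E$ at once, so $E$ may depend on $\cS$. The adversary is limited in the number of items it removes, and their total cost may be as large as $mK$.

\subsection{Our Theoretical Results}
\paragraph{Summaries of near-linear size.}
Our main result is the threshold for one knapsack.

\begin{theorem}[One knapsack constraint]\label{thm:one}
Let $d=1$. For every $\eps>0$, every instance has a $(1-1/\ee-\eps)$-robust summary of size $O_\eps((K+m)\log^3K)$ (Theorem~\ref{thm:tree}). For every $\alpha>1-1/\ee$ there is $\delta>0$ such that, for $m=K$, some coverage instances require $\alpha$-robust summaries of size $\Omega(K^{1+\delta})$ (Theorem~\ref{thm:lbone}).
\end{theorem}

The constant $1-1/\ee$ is familiar as a limit on efficient computation. Here it is a limit on what any small subset of $V$ can contain. A second knapsack lowers the threshold, and further knapsacks do not.

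\begin{theorem}[$d$ knapsack constraints]\label{thm:many}
Fix $d\ge2$ and $\eps>0$. A randomized polynomial-time algorithm finds, with high probability, a $(1/2-\eps)$-robust summary of size $O_{d,\eps}((K+m)\log^{d+1}K)$ (Theorem~\ref{thm:price}). For $K\ge3$, any ratio above $1/2$ requires more than $m^2/4$ items, even for $f(Z)=|Z|$ (Theorem~\ref{thm:lbtwo}).
\end{theorem}

\paragraph{Larger summaries.}
For coverage functions we can say how much storage each improvement over $1-1/\ee$ costs. The numbers $\rho_t=1-(1-1/t)^t$ decrease to $1-1/\ee$, with $\rho_2=3/4$, $\rho_3\approx0.704$ and $\rho_4\approx0.684$.

\begin{theorem}[Coverage objectives]\label{thm:stairs}
Fix an integer $T\ge1$ and $\alpha\in(\rho_{T+2},\rho_{T+1})$. For coverage functions with $d=1$ and $m\ge K$, the worst-case size of a smallest $\alpha$-robust summary is $\Omega(mK^{1/T})$ and $O(mK^{1/T}\log^TK)$ (Theorems~\ref{thm:cover} and~\ref{thm:lbone}).
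\end{theorem}

These steps are caused by the adversary's adaptivity. If $E$ is fixed before the summary is drawn, then $\tilde O(K+m)$ items already give expected ratio $3/4-\eps$ for coverage (Appendix~\ref{app:cover}).

\paragraph{Computation.}
All our constructions are offline. Those of Theorems~\ref{thm:one} and~\ref{thm:stairs} enumerate feasible sets and take exponential time. The algorithm of Theorem~\ref{thm:many} also works for $d=1$. Running the $(1-1/\ee-\eps)$-approximation of~\cite{KST} on what remains of its summary gives ratio $0.316$ for every fixed $d$, with both stages in polynomial time.

\subsection{Previous Work}
Robustness to removals was first studied for solutions that cannot be changed afterwards~\cite{KMGG,OSU}. For summaries under a cardinality constraint $k$, Mitrovi\'c et al.~\cite{MBNTC} obtained ratio about $0.149$ with $\tilde O(k+m)$ items, and~\cite{AMYZ} extended their approach to knapsacks. These are the best guarantees we know of in the literature at near-linear size against an adaptive adversary. Both are streaming algorithms, and the size bound of~\cite{AMYZ} does not depend on $d$.

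Better ratios were known with larger summaries or a weaker adversary. With $\tilde O(km)$ items, Mirzasoleiman et al.~\cite{MKK} achieve $1/2-\eps$ under a cardinality constraint. Feldman et al.~\cite{FNSZ} improve this to $0.514$ in polynomial time and $2/3-\eps$ in exponential time. For removals that are independent of the summary, near-linear size gives $1/2-\eps$ under a cardinality constraint~\cite{KZK} and constant ratios under matroids~\cite{DFLNZ,ZTG}.

We keep the stored part of an optimal solution and replace the rest, as in~\cite{FNSZ}. The replacement task is close to the \emph{addition robustness} of D\"utting et al.~\cite{DFLNSZ}, where a set must combine well with unknown future items. In that line of work the thresholds are $2/3$ in general and $3/4$ for coverage~\cite{DFLNSZ}, and $2-\sqrt2$ with polynomially many queries~\cite{FZT}. Balkanski et al.~\cite{BDF} treat a known nested sequence of futures. In our setting the possible futures are known but unstructured, and the replacement is itself exposed to removals.

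\section{Techniques}
Let $O$ be an optimal solution of $V\setminus E$, scaled to have value $1$. We store a set $H$ of items that are used often and keep $R=O\cap H$, which avoids $E$. It remains to replace $O\setminus R$ within the budget it frees.

\paragraph{One replacement for many solutions.}
The replacement must be built before $R$ is known. The key point is that all candidates for $R$ lie in the same ground set, so submodularity relates any two of them. We grow a random set $A$ as in continuous greedy~\cite{CCPV}. At each time we add a small fraction of $O_j\setminus R_j$ for other solutions $O_j$, chosen so that $R_j$ and $R$ currently add the same value to $A$.

Put $u=1-\Ex f(A)$ and $v=1-\Ex f(A\cup R)$. Since $O_j\setminus R_j$ raises $A\cup R_j$ to value $1$, we get $u'\le-v$. It also raises $A\cup R\cup R_j$ to value $1$, and by submodularity that set falls short of $1$ by at least $2v-u$. Hence $v'\le-(2v-u)$. These two inequalities together force $v(1)\le1/\ee$.

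\paragraph{Robustness to the removal of $m$ items.}
We draw on about $m$ solutions, and move an item to $H$ once they rely on it too much. Storing all these solutions would take $mK$ items. We therefore cap the value of each item by its contribution to the solution it came from. The capped function has small enough marginals that a sample of $\tilde O(K+m)$ items works for all $R$ and $E$ at once.

\paragraph{Why mixing is unavoidable.}
Our hard solutions have many levels of equal cost and value, made of $1,q,q^2,\dots$ items. If a summary stores much of one level, the adversary can erase all coarser levels of that solution with far fewer removals. What remains is a small piece of each of many unrelated solutions. Such pieces overlap like independent random sets, which gives $1-1/\ee$ in the limit.

\section{Summaries of Near-Linear Size}\label{sec:linear}
We assume that $N=1/\eps$ is an integer and at least $10$. We prove ratios up to an additive $O(\eps)$, which suffices after rescaling $\eps$.

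We first guess the optimum. Assume $n>m$, as otherwise we store $V$. Let $E_0$ consist of the $m$ items of largest singleton value, and let $\nu$ be the next largest singleton value. We make one run for each guess $\tau=\nu(1+\eps)^i\le8K\nu$ with $i\ge0$, and no run if $\nu=0$. In a run, $f$ is divided by $\tau$, and a \emph{target} is a feasible set $O$ with $1-\eps\le f(O)\le1$. The output $\cS$ of a run is \emph{$\alpha$-good} if $\OPT(\cS\setminus E)\ge\alpha$ whenever $|E|\le m$ and some target avoids $E$.

\begin{lemma}\label{lem:guess}
If $\alpha\le3/4$ and all $O(\eps^{-1}\log K)$ outputs are $\alpha$-good, then their union with $E_0$ is $\alpha$-robust.
\end{lemma}

Fix an order on $V$. For a target $O$ and $e\in O$, define the \emph{weight} $w_O(e)=f(e\mid\{e'\in O:e'<e\})$. By submodularity,
\begin{equation}\label{eq:weights}
w_O(O)=f(O)\qquad\text{and}\qquad f(Y)\ge w_O(Y)\quad\text{for all }Y\subseteq O.
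\end{equation}
For the rest of this section we replace $f$ by $\min\{f,1\}$ and keep the same targets. This preserves monotonicity, submodularity and~\eqref{eq:weights}.

The next two lemmas adapt the treatment of large and small items in~\cite{KST}. Let $\gamma=\eps^3/d$ and $\ell=2d/(\eps\gamma)$. A \emph{type} is the zero vector or a vector in $[1,K]^d$ whose coordinates are powers of $1+\eps$. There are $O_{d,\eps}(\log^dK)$ types.

\begin{lemma}\label{lem:split}
For every target $O$ and every $R\subseteq O$, there are disjoint sets $L,S\subseteq O\setminus R$ and a type $b$ such that
\begin{enumerate}
\item $|L|\le\ell$ and $c(R)+c(L)+b\le K$;
\item $c(S)\le(1+\eps)b$, and $c(e)\le\gamma b$ for all $e\in S$;
\item $w_O(R\cup L\cup S)\ge1-2\eps$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:round}
Let each index $i\in I$ have a cost vector $0\le c_i\le\gamma b$ and a probability $x_i$, with $\sum_ix_ic_i\le(1+\eps)b$. Let $J$ and $J'$ contain each $i$ independently with probability $x_i$ and $(1-2\eps)x_i$, respectively. Then $\sum_{i\in J'}c_i\le b$ with probability at least $1-\eps$. Moreover, $\Ex h(J')\ge\Ex h(J)-2\eps$ for every monotone submodular $h\colon2^I\to[0,1]$.
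\end{lemma}

\subsection{Single Knapsack Constraint}\label{sec:single}
\paragraph{Capped copies.}
A \emph{copy} is a pair $a=(e,w)$ with $e\in V$ and $w\in[0,1]$. It has item $\pi(a)=e$, cap $w(a)=w$ and cost $c(e)$. We identify an item $e$ with the copy $(e,1)$. For a finite set $X$ of copies, let $w(X)$ be the sum of its caps and define
\[g(X)=\min_{Y\subseteq V}\ \big\{f(Y)+w\big(X\setminus\pi^{-1}(Y)\big)\big\}.\]
This is the classical convolution of a submodular and a modular function~\cite{Lov}.

For each target $O$ and each $R\subseteq O$, fix $L,S,b$ as in Lemma~\ref{lem:split}, and replace every $e\in L\cup S$ by the copy $(e,w_O(e))$. We call $(R,L,S)$ a \emph{scenario} of type $b$. Note that $w(L\cup S)\le1$.

\begin{lemma}\label{lem:g}
The function $g$ is monotone and submodular, and satisfies
\[0\le g(X)\le\min\{w(X),f(\pi(X))\},\qquad g(X\cup X')\le g(X\cup\pi(X')).\]
Every scenario has $g(R\cup L\cup S)\ge1-2\eps$.
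\end{lemma}

\paragraph{Batches.}
Each item has a \emph{load}, which starts at $0$ and is shared by all types within a run. Let $H$ be the set of items of load at least $1$. A scenario is \emph{live} while $\pi(L\cup S)\cap H=\emptyset$. Put $M=m/\eps$ and $p=\eps/M=\eps^2/m$.

\medskip\noindent\textbf{Algorithm 1: \textsc{Batch}$(\cJ)$}, for a family $\cJ$ of scenarios. Repeat $M$ times:
\begin{enumerate}
\item If $\cJ$ has no live scenario, stop and report failure.
\item Choose a live $(R,L,S)\in\cJ$ with the smallest $c(L)$ as the next \emph{donor}.
\item For each $a\in L\cup S$, add $w(a)$ to the load of $\pi(a)$.
\end{enumerate}
A scenario may be chosen repeatedly, and we count donors with multiplicity. Each donor adds at most $1$ to the total load, and only to items of load below $1$. Also, $H$ only grows. This gives the following.

\begin{lemma}\label{lem:batch}
All loads stay below $2$, and $|H|$ is at most the number of donors chosen. If $(R,L,S)\in\cJ$ is live at the end of the run, then \textsc{Batch}$(\cJ)$ succeeded, and each of its donors $(R_j,L_j,S_j)$ has $c(L_j)\le c(L)$.
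\end{lemma}

The \emph{blocks} of donor $j$ are the set $L_j$ and the singletons of $S_j$. The \emph{sample} of a successful batch is the random set $X$ obtained by taking each block of each donor independently with probability $p$. Thus $\Ex w(X)\le\eps$. The next algorithm works with the distributions of these sets, and samples of different batches are independent.

\medskip\noindent\textbf{Algorithm 2: \textsc{AlgTree}.}
\begin{enumerate}
\item For each type $b$, build a tree whose nodes are pairs $(\cJ,A)$ of a family of scenarios and a random set of copies. The root holds all scenarios of type $b$ and $A=\emptyset$.
\item At each node $(\cJ,A)$ of depth less than $N$, group the scenarios $(R,L,S)\in\cJ$ by the value of $\lfloor\Ex g(A\cup R)/\eps\rfloor$. For each group $\cJ'$, call \textsc{Batch}$(\cJ')$. If it succeeds and has sample $X$, create the child $(\cJ',A\cup X)$.
\item When all trees are built, let $H^+$ consist of $H$ and the sets $\pi(L_j)$ of all donors.
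\item Output $H^+$ together with the set $W$ of Lemma~\ref{lem:prune} for each node of depth $N$.
\end{enumerate}

\begin{lemma}\label{lem:path}
If $(R,L,S)$ is live at the end of the run, then it belongs to a node $(\cJ,A)$ of depth $N$, and $\Ex g(A\cup R)\ge1-1/\ee-5\eps$.
\end{lemma}

\begin{lemma}\label{lem:prune}
Let $(\cJ,A)$ be a node of depth $N$ and type $b$, and let $A^S$ be the part of $A$ contributed by the sets $S_j$. There is a set $W\subseteq V$ of size $O(K+(m+|H^+|)/\eps^2)$ with the following property. For all $C\subseteq H^+$ and $|E|\le m$, some $Z\subseteq W\setminus E$ has $c(Z)\le b$ and $f(C\cup Z)\ge\Ex g(C\cup A^S)-11\eps$.
\end{lemma}

Appendix~\ref{app:single} proves these lemmas and deduces the following.

\begin{theorem}\label{thm:tree}
For $d=1$, \textsc{AlgTree} yields a $(1-1/\ee-O(\eps))$-robust summary of size $2^{O(\eps^{-1}\log\eps^{-1})}(K\log^2K+m\log^3K)$.
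\end{theorem}

\subsection{$d$ Knapsack Constraints}\label{sec:multi}
With several knapsacks there is no cheapest set $L$, so a donor's large items may not fit next to $R$. We build one random set $A$ of small items and combine it either with $R$ or with a substitute for $L$.

To build $A$, we combine the $d$ costs into one price using exponential weights, as in~\cite{AG}. An item of large marginal value enters $A$ with proportionally small probability, so that no item contributes more than $\eps/m$. A similar inverse weighting is used in~\cite{ZTG} against oblivious removals.

\medskip\noindent\textbf{Algorithm 3: \textsc{AlgPrice}.} Do the following separately for each type $b$, and output all stored items. Start with $x=0\in[0,1]^V$. Let $A$ contain each $e$ independently with probability $x_e$, and put $z_a=\sum_ex_ec_a(e)/b_a$ for $1\le a\le d$. Let $\theta=d/\eps$. Skip step 1 if $b=0$.
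\begin{enumerate}
\item While $\max_az_a<1$ and some unstored item has $c(e)\le\gamma b$:
\begin{enumerate}
\item Set $\lambda_a=\ee^{\theta z_a}/\sum_{a'}\ee^{\theta z_{a'}}$ and $\kappa(e)=\sum_a\lambda_ac_a(e)/b_a$.
\item For each such item, find by sampling a number $\Delta(e)>0$ with $0\le\Delta(e)-\Ex f(e\mid A)\le\eps/n$.
\item Store the one that maximizes $\Delta(e)/\kappa(e)$, and set $x_e=\min\{1,\eps/(m\Delta(e))\}$.
\end{enumerate}
\item For $j=1,\dots,m+1$, consider all sets $L_j$ of at most $\ell$ unstored items with $c(L_j)+b\le K$. Store one that maximizes $\Ex f(A\cup L_j)$ up to an additive $\eps$.
\end{enumerate}

The analysis appears in Appendix~\ref{app:multi}.

\begin{theorem}\label{thm:price}
For fixed $d\ge1$ and $\eps$, \textsc{AlgPrice} runs in polynomial time given a value oracle. With high probability it yields a $(1/2-O(\eps))$-robust summary of size $O_{d,\eps}((K+m)\log^{d+1}K)$.
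\end{theorem}

\section{Larger Summaries for Coverage}\label{sec:cover}
With more space we can store large parts of donors intact and mix only $T$ of them. Let $d=1$, and let $f$ be a coverage function whose universe has weights $\mu$. We use guesses and targets as before, but do not truncate $f$. Inner products and norms of functions on the universe are taken with respect to $\mu$.

Put $q=K^{1/T}$ and $\alpha=\rho_{T+1}$. For $T\ge2$ we may assume $q\ge1/\eps$. Otherwise $K=O_{T,\eps}(1)$, and the case $T=1$ already gives the theorem below.

In a target $O$, an item \emph{owns} the points that it is first to cover. These have total weight $w_O(e)$. For $R\subseteq O$, split $O\setminus R$ into levels $P^1,\dots,P^T$. For $i<T$, level $P^i$ holds the items with $q^{-i}<w_O(e)\le q^{1-i}$, and $P^T$ holds the rest. Then $|P^i|\le q^i$ for all $i$.

For $i\ge2$, round $c(P^i)$ down to a power $b_i$ of $1+\eps$, with $b_i=0$ if $P^i$ is empty. Discard items from $P^i$ in increasing order of $w_O(e)/c(e)$ until $c(P^i)\le b_i$. The result is a scenario $\omega=(R,P^1,\dots,P^T)$ of type $(b_2,\dots,b_T)$, and
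\begin{equation}\label{eq:levels}
c(R)+c(P^1)+b_2+\dots+b_T\le K.
\end{equation}
Let $\chi_\omega$ be the indicator of the points owned by $P^1\cup\dots\cup P^T$. We use \textsc{Batch} with $P^1$ in the role of $L$, the other levels in the role of $S$, and the weights $w_O$ as caps.

The algorithm is a local search on an auxiliary potential, in the spirit of~\cite{FW} and the prices of~\cite{FZT}. For $z\in[0,1]$, define
\[\psi(z)=1-(1-z/T)^T,\qquad\phi(z)=\min\{1-\alpha,\psi(z)\}/z,\qquad\phi(0)=1.\]
We say that $\omega$ \emph{improves} a $[0,1]$-valued function $x$ on the universe if $\langle\phi(x),\chi_\omega-x\rangle>\eps$.

\medskip\noindent\textbf{Algorithm 4: \textsc{AlgCover}.} For each type, start with $x=0$ and do the following. Output the final set $H$ and all stored levels.
\begin{enumerate}
\item Call \textsc{Batch} on the scenarios of this type that improve $x$. If it succeeds, let $\bar\chi$ be the average of $\chi_\omega$ over its donors, set $x\gets x+\frac\eps8(\bar\chi-x)$, and repeat.
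\item The updates express each iterate as $x=\Ex\chi_{\omega'}$, where $\omega'$ is a random earlier donor or a dummy with empty levels. For each iterate and each level $i$, draw $n_i=\lceil\eps^{-2}\max\{1,mq^{1-i}\}\rceil$ independent samples of $\omega'$ and store their $i$-th levels. Redraw until condition~\eqref{eq:error} of Appendix~\ref{app:cover} holds.
\end{enumerate}

\begin{theorem}\label{thm:cover}
For coverage functions and $d=1$, \textsc{AlgCover} yields a $(\rho_{T+1}-O(T\eps))$-robust summary of size $O_{T,\eps}((K+mK^{1/T})\log^TK)$.
\end{theorem}

\section{Lower Bounds}\label{sec:lower}
Both bounds apply to every subset of one fixed instance, however that subset is chosen. The first uses independent partitions of a universe, as in Feige's partition systems~\cite{Feige}, with cells of many different sizes. Its proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lbone}
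Fix an integer $T\ge1$ and $\alpha>\rho_{T+2}$. For all $K$ and $m$, there is a coverage instance with $d=1$ in which every $\alpha$-robust summary has size $\Omega_{T,\alpha}(m\cdot\min\{m,K^{1/T}\})$.
\end{theorem}

Every $\alpha>1-1/\ee$ exceeds some $\rho_{T+2}$, so this gives the lower bounds in Theorems~\ref{thm:one} and~\ref{thm:stairs}.

\begin{theorem}\label{thm:lbtwo}
For $d\ge2$, $K\ge3$ and every $m$, there is an instance with $f(Z)=|Z|$ in which every $\alpha$-robust summary with $\alpha>1/2$ has more than $m^2/4$ items.
\end{theorem}
\begin{proof}
Let $h=\lfloor m/2\rfloor+1$ and choose distinct $t_1,\dots,t_h\in[1,K/2)$. For $i,j\le h$, create an item $r_i$ of cost $(t_i,K-t_i)$ and an item $o_{ij}$ of cost $(K-t_i,t_i)$. Any further constraints repeat the first. The only feasible sets with more than one item are the pairs $\{r_i,o_{ij}\}$.

Suppose a summary omits $o_{ij}$. Remove all $r_{i'}$ with $i'\ne i$ and all $o_{ij'}$ with $j'\ne j$, which is $2(h-1)\le m$ items. The optimum remains $2$, while the summary gives at most $1$. Hence all $h^2>m^2/4$ items $o_{ij}$ must be stored.
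\end{proof}

\section{Conclusion}
Adversarially robust summaries of size $\tilde O(K+m)$ have approximation threshold $1-1/\ee$ under one knapsack and $1/2$ under any larger fixed number of knapsacks. For coverage under one knapsack with $m\ge K$, the threshold jumps at each size $mK^{1/T}$.

We have not determined how much of the gap between $1/2$ and $1-1/\ee$ an efficient construction can close. We also do not know the intermediate trade-off for general submodular functions. Finally, our lower bounds leave room for better ratios when $m$ is much smaller than $K$.

\appendix
\section{Missing Proofs from Section~\ref{sec:linear}}
\begin{proof}[Proof of Lemma~\ref{lem:guess}]
Let $O$ be optimal for $V\setminus E$. One of the $m+1$ best singletons survives, so $f(O)\ge\nu$. Also $f(O\setminus E_0)\le K\nu$. If $f(O)\ge4K\nu$, then $f(O\cap E_0)\ge f(O)-K\nu\ge\frac34f(O)$. Otherwise some guess has $\tau/(1+\eps)\le f(O)\le\tau$. In that run $O$ is a target avoiding $E$, so the output retains a solution of unscaled value at least $\alpha\tau\ge\alpha f(O)$.
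\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Let $L$ consist of the items of $O\setminus R$ of weight above $1/\ell$, and let $S_0$ be the rest of $O\setminus R$. If $S_0=\emptyset$, take $S=\emptyset$ and $b=0$. Otherwise obtain $b$ by rounding each coordinate of $c(S_0)$ down to a power of $1+\eps$, and let $S=\{e\in S_0:c(e)\le\gamma b\}$. The first two claims are immediate. Each coordinate excludes at most $2/\gamma$ items from $S$. Hence $w_O(S_0\setminus S)\le2d/(\gamma\ell)=\eps$, which gives the third.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
In coordinate $a$, the cost of $J'$ has mean at most $(1-\eps)b_a$ and variance at most $\gamma b_a^2$. By Chebyshev's inequality it exceeds $b_a$ with probability at most $\gamma/\eps^2=\eps/d$. For the second claim, form $J'$ by keeping each index of $J$ with probability $1-2\eps$. Submodularity gives $h(J')\ge h(\emptyset)+\sum_{i\in J'}h(i\mid\{i'\in J:i'<i\})$. Given $J$, the right side has expectation at least $(1-2\eps)h(J)$.
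\end{proof}

\section{Missing Proofs from Section~\ref{sec:single}}\label{app:single}
\begin{proof}[Proof of Lemma~\ref{lem:g}]
Nonnegativity and monotonicity are clear. Let $Y$ and $Y'$ attain $g(X)$ and $g(X')$. Use $Y\cup Y'$ for $X\cup X'$ and $Y\cap Y'$ for $X\cap X'$. The sum of the two $f$-terms does not increase. A copy in $X\cap X'$ is charged as often as before, and any other copy is charged at most as often. So $g$ is submodular.

The choices $Y=\emptyset$ and $Y=\pi(X)$ give the upper bounds on $g(X)$. In particular $g\le1$. Now let $Y$ attain $g(X\cup\pi(X'))$. If $Y\supseteq\pi(X')$, the same $Y$ gives the same value for $X\cup X'$. Otherwise a cap of $1$ is charged, so $g(X\cup\pi(X'))\ge1\ge g(X\cup X')$.

Finally, let a scenario come from the target $O$, and put $O'=\pi(R\cup L\cup S)$. For every $Y$, we have $f(Y)\ge w_O(O'\cap Y)$ by~\eqref{eq:weights}, and the charged caps sum to at least $w_O(O'\setminus Y)$. Thus $g(R\cup L\cup S)\ge w_O(O')\ge1-2\eps$.
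\end{proof}

We first bound the gain from one batch.

\begin{lemma}\label{lem:step}
Let $X$ be the sample of a batch with donors $(R_j,L_j,S_j)$, and let $B$ be a random set of copies independent of $X$. Then
\[\Ex g(X\mid B)\ge\eps\Big(1-3\eps-\max_j\Ex g(B\cup R_j)\Big).\]
\end{lemma}
\begin{proof}
Reveal the blocks one at a time. Each block $\beta$ is taken with probability $p$, independently of $B$ and of the union $X_{<\beta}$ of the blocks taken earlier. By submodularity,
\[\Ex g(X\mid B)=p\sum_\beta\Ex g(\beta\mid B\cup X_{<\beta})\ge p\sum_j\Ex g(L_j\cup S_j\mid B\cup X\cup R_j).\]
By Lemma~\ref{lem:g}, the $j$-th marginal on the right is at least $1-2\eps-g(B\cup R_j)-w(X)$. The claim follows from $\Ex w(X)\le\eps$ and $pM=\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
By Lemma~\ref{lem:batch}, every call on a group containing the scenario succeeds. So the scenario follows a path with random sets $A_0=\emptyset,A_1,\dots,A_N=A$. Put
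\[u_s=1-4\eps-\Ex g(A_s),\qquad v_s=1-4\eps-\Ex g(A_s\cup R),\qquad D_s=u_s-v_s\in[0,1].\]
Each donor $j$ used to form $A_{s+1}$ lies in the scenario's group. This gives the first inequality below, and submodularity then gives the second:
\begin{align*}
\Ex g(A_s\cup R_j)&\le1-3\eps-v_s,\\
\Ex g(A_s\cup R\cup R_j)&\le\Ex g(A_s\cup R_j)+\Ex g(R\mid A_s)\le1-3\eps-v_s+D_s.
\end{align*}
Apply Lemma~\ref{lem:step} with $B=A_s$ and with $B=A_s\cup R$. Writing $r=1-\eps$, we obtain
\[u_{s+1}\le u_s-\eps v_s=ru_s+\eps D_s,\qquad v_{s+1}\le v_s-\eps(v_s-D_s)=rv_s+\eps D_s.\]
Let $\delta_s=D_s/r^{s+1}$, and let $t\in\{0,\dots,N-1\}$ maximize $\delta_t$. Use the recurrence for $u$ up to time $t$, then the identity $v_t=u_t-D_t$, and then the recurrence for $v$. Since $\eps N=1$,
\[\frac{v_N}{r^N}\le u_0+\eps\sum_{s<t}\delta_s-r\delta_t+\eps\sum_{s=t}^{N-1}\delta_s\le u_0+\eps\delta_t.\]
Therefore $v_N\le r^N+\eps D_tr^{N-t-1}\le1/\ee+\eps$.
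\end{proof}

To prune the donors we need the following concentration bound.

\begin{theorem}[\cite{CVZ}]\label{thm:conc}
Let $h$ be a nonnegative monotone submodular function with marginals at most $\eta$. Let $J$ be a random set whose elements are chosen independently, and let $\bar h=\Ex h(J)$. Then $\Pr[h(J)\le\bar h-t]\le\exp(-t^2/(2\eta\bar h))$ for all $t>0$.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:prune}]
The path to the node has $NM=1/p$ donors. List the copies in their sets $S_j$, with multiplicity, as $(a_i)_{i\in I}$, and write $w_i=w(a_i)$. Then
\[p|I|\le K,\qquad p\sum_iw_i\le1,\qquad p\sum_ic(a_i)\le(1+\eps)b.\]
Let $A'$ take each $a_i$ independently with probability $p'=(1-2\eps)p$. By Lemma~\ref{lem:round}, we have $\Pr[c(A')>b]\le\eps$, and $\Ex g(C\cup A')\ge\Ex g(C\cup A^S)-2\eps$ for every $C$.

We generate $A'$ in two stages. Put
\[\eta=\frac{\eps^2}{2(m+|H^+|+2)},\qquad y_i=\max\{p',\min\{1,\eta/w_i\}\},\]
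with $y_i=1$ if $w_i=0$. First put each index $i$ in a set $J$ with probability $p'/y_i$. Then take $a_i$ with probability $y_i$ for each $i\in J$. Every index either lies in $J$ with certainty or has $y_iw_i\le\eta$. For an item $e$, let $\Lambda_e$ be the sum of $y_iw_i$ over the indices $i\in J$ with $\pi(a_i)=e$. We claim that some $J$ has the following four properties.
\begin{enumerate}
\item $|J|\le4(K+1/\eta)$.
\item $\Pr[c(A')>b\mid J]\le4\eps$.
\item $\sum_e\Lambda_e^2\le12\eps^2/m$.
\item $\Ex[g(C\cup A')\mid J]\ge\Ex g(C\cup A')-\eps$ for every $C\subseteq H^+$.
\end{enumerate}
We have $\Ex|J|\le p\sum_i(1+w_i/\eta)\le K+1/\eta$. Loads are below $2$, so $\Ex\Lambda_e\le2p$. Also $\sum_e\Ex\Lambda_e\le1$ and $\mathrm{Var}\,\Lambda_e\le\eta\,\Ex\Lambda_e$. Hence $\Ex\sum_e\Lambda_e^2\le2p+\eta\le3\eps^2/m$. By Markov's inequality, each of the first three properties fails with probability at most $1/4$.

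For fixed $C$, the conditional expectation in the fourth property is a monotone submodular function of $J$ with values in $[0,1]$. Its marginals on the uncertain indices are at most $\eta$. By Theorem~\ref{thm:conc} and a union bound, the property fails with probability at most $2^{|H^+|}\exp(-\eps^2/(2\eta))<1/4$. This proves the claim.

Fix such a $J$ and let $W=\{\pi(a_i):i\in J\}$. Given $C$ and $E$, let $Z=\pi(A')\setminus E$ if $c(A')\le b$, and $Z=\emptyset$ otherwise. By Lemma~\ref{lem:g},
\[f(C\cup Z)\ge g(C\cup A')-w(A'\cap\pi^{-1}(E))-\mathbf 1[c(A')>b].\]
Given $J$, the middle term has expectation at most $\sum_{e\in E}\Lambda_e\le(m\sum_e\Lambda_e^2)^{1/2}\le4\eps$. So some outcome has $f(C\cup Z)\ge\Ex g(C\cup A^S)-(2+1+4+4)\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Let the target $O$ avoid $E$, and put $R=O\cap H$ for the final set $H$. The corresponding scenario $(R,L,S)$, of type $b$, is live. Take its node $(\cJ,A)$ from Lemma~\ref{lem:path}.

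The path to this node has $1/p$ donors, and $A$ takes each $L_j$ with probability $p$, independently of $A^S$. By submodularity,
\[\Ex g(R\cup A)\le\Ex g(R\cup A^S)+p\sum_j\Ex g(L_j\mid R\cup A^S)=p\sum_j\Ex g(R\cup L_j\cup A^S).\]
Let $C_j=R\cup(\pi(L_j)\setminus E)$, which is a subset of $H^+\setminus E$. By Lemma~\ref{lem:g},
\[g(R\cup L_j\cup A^S)\le g(C_j\cup A^S)+w(L_j\cap\pi^{-1}(E)).\]
The last terms sum over $j$ to at most $2m$, by the load bound. So some $j$ has $\Ex g(C_j\cup A^S)\ge1-1/\ee-5\eps-2\eps^2$. Lemma~\ref{lem:prune} now gives $Z\subseteq W\setminus E$ with $f(C_j\cup Z)\ge1-1/\ee-17\eps$. This solution is feasible, because Lemma~\ref{lem:batch} gives
\[c(C_j\cup Z)\le c(R)+c(L_j)+b\le c(R)+c(L)+b\le K.\]

Each node has at most $N+1$ groups. A run therefore makes $Q=2^{O(N\log N)}\log K$ calls to \textsc{Batch} and has at most $Q$ nodes of depth $N$. We have $|H^+|\le(\ell+1)MQ$, so its output has size $2^{O(N\log N)}(K\log K+m\log^2K)$. Lemma~\ref{lem:guess} completes the proof.
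\end{proof}

\section{Missing Proofs from Section~\ref{sec:multi}}\label{app:multi}
\begin{proof}[Proof of Theorem~\ref{thm:price}]
The algorithm needs polynomially many estimates of expectations of $[0,1]$-valued variables. By Hoeffding's inequality, polynomially many samples make all of them accurate with high probability. This event does not involve $E$, and we assume that it holds.

\emph{Size.} Fix a type. From now on $A$ is the final random set, and $A_{<e}$ is its part among the items stored before $e$. For an item $e$ stored in step 1, let $\Delta_e$ and $\kappa_e$ be its values when it was chosen. Since $\Ex f(A)=\sum_ex_e\Ex f(e\mid A_{<e})$,
\begin{equation}\label{eq:gain}
\sum_ex_e\Delta_e\le\Ex f(A)+\eps\le2.
\end{equation}
At the end, $z_a\le1+\gamma\le1+\eps$ for all $a$. So at most $2K$ items have $x_e=1$. Every other item of step 1 has $x_e\Delta_e=\eps/m$, so there are at most $2m/\eps$ of them. Step 2 stores at most $\ell(m+1)$ items. Summing over types and guesses gives the size bound.

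\emph{Small items.} Let the target $O$ avoid $E$, and let $R$ be its part in the output of the run. Take $L,S,b$ from Lemma~\ref{lem:split} and consider type $b$. We claim that $\sigma=\Ex f(S\mid A)$ satisfies
\begin{equation}\label{eq:sigma}
\sigma\le\Ex f(A)+4\eps.
\end{equation}
We may assume $S\ne\emptyset$. The items of $S$ are candidates throughout step 1, so it ends with some $z_a\ge1$. In every iteration, $\sum_{e\in S}\Delta(e)\ge\sigma$ and $\sum_{e\in S}\kappa(e)\le1+\eps$. Thus every chosen item has $\Delta_e\ge\sigma\kappa_e/(1+\eps)$.

The potential $\ln\sum_a\ee^{\theta z_a}$ rises from $\ln d\le\eps\theta$ to at least $\theta$. Choosing $e$ raises it by at most $(1+\eps)\theta x_e\kappa_e$, because $\theta\gamma\le\eps$ and $\ee^y\le1+(1+\eps)y$ for $0\le y\le\eps$. So $\sum_ex_e\kappa_e\ge(1-\eps)/(1+\eps)$. It follows that $\sum_ex_e\Delta_e\ge\sigma(1-\eps)/(1+\eps)^2\ge\sigma-3\eps$. With~\eqref{eq:gain}, this proves~\eqref{eq:sigma}.

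\emph{Two candidates.} By~\eqref{eq:weights}, submodularity and~\eqref{eq:sigma},
\[1-2\eps\le f(R\cup L\cup S)\le\Ex f(A\cup R)+\Ex f(L\mid A)+\sigma\le\Ex f(A\cup R)+\Ex f(A\cup L)+4\eps.\]
The $m+1$ sets of step 2 are disjoint, so some $L_j$ avoids $E$. The set $L$ was a candidate when $L_j$ was chosen, so $\Ex f(A\cup L_j)\ge\Ex f(A\cup L)-\eps$. Hence some $C\in\{R,L_j\}$ has $\Ex f(A\cup C)\ge1/2-4\eps$. In both cases $C$ is stored, avoids $E$ and satisfies $c(C)+b\le K$.

\emph{Removals.} Add the items of $A\cap E$ to $(A\setminus E)\cup C$ in the order in which they were stored. When $e$ is added, all of $A_{<e}$ is present. Therefore
\[\Ex f(A\cup C)-\Ex f((A\setminus E)\cup C)\le\sum_{e\in E:\,x_e>0}x_e\Delta_e\le\eps.\]
Lemma~\ref{lem:round} now gives a stored set $Z$ avoiding $E$ with $c(Z)\le b$ and $f(C\cup Z)\ge1/2-8\eps$. The theorem follows from Lemma~\ref{lem:guess}.
\end{proof}

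\section{Missing Proofs from Section~\ref{sec:cover}}\label{app:cover}
For a scenario $\omega$, let $U^0_\omega$ be the set of points owned by $R$, and $U^i_\omega$ the set owned by $P^i$. These sets are disjoint. We claim that their union $U_\omega$ has weight between $1-2T\eps$ and $1$. When a level is trimmed, the discarded items other than the last make up at most an $\eps$ fraction of its cost. They have the lowest densities, so they also make up at most an $\eps$ fraction of its weight. The last one has weight at most $1/q\le\eps$. So each of the $T-1$ trimmed levels loses at most $2\eps$.

\begin{lemma}\label{lem:iter}
For each type, \textsc{AlgCover} makes at most $16/\eps^2$ updates.
\end{lemma}
\begin{proof}
The function $\phi$ takes values in $[0,1]$ and is $4$-Lipschitz. Indeed, $\psi(z)/z=\int_0^1\psi'(sz)\,ds$ with $|\psi''|\le1$, and the branch $(1-\alpha)/z$ is used only when $z\ge\psi(z)\ge1-\alpha\ge1/4$.

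Let $\Phi(x)=\sum_u\mu(u)\int_0^{x(u)}\phi$. Then $0\le\Phi(x)\le\|x\|_1\le1$. In an update, $\langle\phi(x),\bar\chi-x\rangle>\eps$ and $\|\bar\chi-x\|_2^2\le2$. So $\Phi$ grows by at least $\eps^2/8-4(\eps/8)^2=\eps^2/16$.
\end{proof}

For an iterate $x=\Ex\chi_{\omega'}$, put $x^i(u)=\Pr[u\in U^i_{\omega'}]$ and $y=1-\prod_{i=1}^T(1-x^i)$. If each level is taken from an independent draw of $\omega'$, then $y(u)$ is the probability that some chosen level owns $u$.

\begin{lemma}\label{lem:point}
If $\omega$ does not improve $x$, then $\mu(U^0_\omega)+\sum_{u\notin U^0_\omega}\mu(u)y(u)\ge\alpha\mu(U_\omega)-\eps$.
\end{lemma}
\begin{proof}
For $z\in[0,1]$ we have
\[1-\alpha\ge z\phi(z),\qquad\psi(z)\ge z\phi(z),\qquad\psi(z)-\alpha\ge(z-1)\phi(z).\]
The first two hold by definition, and the third is clear at $z=0$. If $\phi(z)=\psi(z)/z$, the third says $\psi(z)/z\ge\alpha$. This holds because $\psi$ is concave and $\psi(1)=\rho_T\ge\alpha$. If $\phi(z)=(1-\alpha)/z$, it says $z(1-z/T)^T\le1-\alpha$. Here the left side is largest at $z=T/(T+1)$, where equality holds.

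Since $x=\sum_ix^i$, the AM--GM inequality gives $y\ge\psi(x)$. Apply the three inequalities with $z=x(u)$ to the points in $U^0_\omega$, outside $U_\omega$, and in $U_\omega\setminus U^0_\omega$, respectively. Summing with weights $\mu$ gives
\[\mu(U^0_\omega)+\sum_{u\notin U^0_\omega}\mu(u)y(u)-\alpha\mu(U_\omega)\ge\langle\phi(x),x-\chi_\omega\rangle\ge-\eps.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
\emph{Sampling.} Fix an iterate. Define $\tilde x^i$ and $\tilde y$ like $x^i$ and $y$, using a uniformly random stored sample at each level. Let $\Lambda^i_e$ be the average weight of item $e$ over the $n_i$ stored samples of level $i$, counting $0$ where it is absent. The condition in step 2 is
\begin{equation}\label{eq:error}
\|\tilde y-y\|_2+\big|\|\tilde y\|_1-\|y\|_1\big|+\sum_{i=1}^T\Big(m\sum_e(\Lambda^i_e)^2\Big)^{1/2}\le8T\eps.
\end{equation}
We bound the expectation of each term.
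\begin{itemize}
\item We have $\Ex\|\tilde x^i-x^i\|_2^2\le1/n_i\le\eps^2$ and $|\tilde y-y|\le\sum_i|\tilde x^i-x^i|$. So the first term has expectation at most $T\eps$.
\item Levels are sampled independently, so $\Ex\|\tilde y\|_1=\|y\|_1$. Changing one sample of level $i$ changes $\|\tilde y\|_1$ by at most $1/n_i$. By the Efron--Stein inequality its variance is at most $\sum_i1/n_i\le T\eps^2$. So the second term has expectation at most $T\eps$.
\item Each donor is drawn with probability at most $\eps/(8M)\le p$, and loads are below $2$. So $\Ex\Lambda^i_e\le2p$. Also $\sum_e\Ex\Lambda^i_e\le1$, and weights in level $i$ are at most $q^{1-i}$. Hence $\Ex\sum_e(\Lambda^i_e)^2\le2p+q^{1-i}/n_i\le3\eps^2/m$. So the third term has expectation at most $2T\eps$.
\end{itemize}
By Markov's inequality, \eqref{eq:error} holds with probability at least $1/2$.

\emph{Approximation.} Let the target $O$ avoid $E$, put $R=O\cap H$, and let $\omega$ be the corresponding scenario. It is live throughout the run. The last call to \textsc{Batch} for its type failed, so $\omega$ does not improve the last iterate. Let $x$ be the first iterate that $\omega$ does not improve. Then $\omega$ was a candidate in all earlier calls for this type. By Lemma~\ref{lem:batch}, every donor used in $x$ has a first level that costs no more than that of $\omega$.

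Take $R$ and one uniformly random stored sample from each level of $x$, independently, and drop the items in $E$. This set is feasible by~\eqref{eq:levels}. Its expected value is at least
\[\mu(U^0_\omega)+\|\tilde y\|_1-\langle\tilde y,\mathbf 1_{U^0_\omega}\rangle-\sum_i\sum_{e\in E}\Lambda^i_e.\]
By Cauchy--Schwarz, \eqref{eq:error} and Lemma~\ref{lem:point}, this is at least $\alpha\mu(U_\omega)-\eps-8T\eps\ge\alpha-O(T\eps)$.

\emph{Size.} One level of one iterate stores at most $n_iq^i=O((K+mq)/\eps^2)$ items. There are $O_{T,\eps}(\log^{T-1}K)$ types. By Lemma~\ref{lem:iter}, each has $O(\eps^{-2})$ iterates and $O(m/\eps^3)$ donors, which also bounds $|H|$. Lemma~\ref{lem:guess} completes the proof.
\end{proof}

\paragraph{Removals fixed in advance.}
Take $T=1$, and store $H$ and a single sample for each iterate, without redrawing. This is $\tilde O(K+m)$ items. For a fixed $E$, the scenario $\omega$ and the iterate $x$ above do not depend on the samples. The removals cost the sample at most $2pm=2\eps^2$ in expectation. Lemma~\ref{lem:point} then gives expected ratio $3/4-O(\eps)$.

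\section{Missing Proofs from Section~\ref{sec:lower}}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lbone}]
Let $t=T+2$. By continuity, choose $\delta\in(0,1/2)$ so that $\zeta=1/t+\delta$ satisfies $1-(1-\zeta)^{1/\zeta}<\alpha$. Let $q=\lfloor\min\{m,(K/t)^{1/T}\}\rfloor$. If $q<2$, the claimed bound is $\Omega(m)$, which follows from an instance of $m+1$ identical items. So assume $q\ge2$.

\emph{The instance.} There are $h=\lceil m/2\rceil$ \emph{keys}, and each key $k$ has $m$ \emph{plans} $(k,j)$. The universe is the set of outcomes of independent uniform variables
\[\xi_k\in\{1,\dots,t\},\qquad\beta_{k,j}\in\{0,\dots,T\}\times\{1,\dots,q^T\}.\]
Items are events, $f(Z)$ is the probability of their union, and each item costs $K$ times its probability.

Key $k$ is the item $\{\xi_k=1\}$. For $0\le i\le T$, split $\{i\}\times\{1,\dots,q^T\}$ into $q^i$ equal cells. Level $i$ of plan $(k,j)$ has one item $\{\xi_k\ne1,\ \beta_{k,j}\in C\}$ for each such cell $C$. This item has probability $1/(tq^i)$, so it costs at least $1$. Each level has total probability $1/t$. A key and any one of its plans partition the universe, so together they have cost $K$ and value $1$.

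\emph{The removals.} Suppose $|\cS|\le\delta mq/8$. Call level $i$ of a plan \emph{dense} if $\cS$ contains more than $\delta q^i$ of its items. The adversary makes three kinds of removals.
\begin{enumerate}
\item In each plan whose highest dense level is $i\ge1$, it removes all levels below $i$. These have at most $2q^{i-1}$ items, while the plan has more than $\delta q^i$ stored items. The total is at most $2|\cS|/(\delta q)\le m/4$.
\item It picks the key $k^*$ whose plans have the fewest stored items, and removes those stored items. There are at most $|\cS|/h\le m/4$ of them.
\item It removes the other $h-1\le m/2$ keys.
\end{enumerate}
So $|E|\le m$. Some plan of $k^*$ has no stored item and is therefore untouched. Hence $\OPT(V\setminus E)=1$.

\emph{The remaining summary.} Let $Z\subseteq\cS\setminus E$ be feasible. Divide it into groups, one for each plan and one for the key $k^*$ if it is present. Let $z_G$ be the total probability of the items of group $G$. Feasibility gives $\sum_Gz_G\le1$. At most one dense level survives in each plan, so $z_G\le\zeta$ for all $G$.

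Fix a key $k\ne k^*$. Given $\xi_k$, its groups cover a random point independently. Group $G$ misses the point with conditional probability $1$ if $\xi_k=1$, and $1-z_Gt/(t-1)$ otherwise. These probabilities are nonnegative nondecreasing functions of the same indicator $\mathbf 1[\xi_k=1]$. So the expectation of their product is at least the product of their expectations $1-z_G$.

Different keys are independent, and $Z$ has no item from a plan of $k^*$. Using the concavity of $\ln(1-z)$, we conclude that
\[1-f(Z)\ge\prod_G(1-z_G)\ge\prod_G(1-\zeta)^{z_G/\zeta}\ge(1-\zeta)^{1/\zeta}.\]
Thus $f(Z)<\alpha$, and $\cS$ is not $\alpha$-robust.
\end{proof}

\end{document}
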